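# THE OPTIMAL MINIMUM SCALE FOR BAND-PASS SPIKE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seismic trace is modeled as a sum of Diracs with real amplitudes, convolved with a wavelet that transmits the frequencies $a<|\xi|<b$. This paper finds the exact spacing of the Diracs needed to invert this convolution, with a stability constant independent of their number. Stable recovery is possible if and only if the minimum scale exceeds
$$\Delta_*=\frac1{2b}\Big\lfloor\frac{4b}{b-a}\Big\rfloor .$$
When $a/b$ is below a small absolute constant, we also prove that $l_1$ minimization reaches this limit, which is then $2/b$. It recovers every finite sum of Diracs with this spacing. At any larger spacing, its penalized form has an average error per Dirac of the order of the noise level.

## 1. BAND-PASS SEISMIC DATA

In the convolution model of reflection seismology, a layered medium produces the trace
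$$Y=\psi\star R+W,\qquad R=\sum_j\rho_j\,\delta_{t_j}.$$
The reflectivity $R$ has one Dirac at each interface, the amplitudes $\rho_j$ are real, and the noise $W$ is bounded. Since the work of Claerbout and Muir [6], Levy and Fullagar [11] and Santosa and Symes [14], $R$ has been estimated by minimizing an $l_1$ norm. The positions $t_j$ are arbitrary real numbers here, so this norm is the total mass $\|\mu\|_1$ of a real measure.

Dossal and Mallat [7] explained the success of this method through the *minimum scale* $\inf_{i\ne j}|t_i-t_j|$. They proved recovery on a grid when this scale is large enough, and set the goal of finding the best bound on it for a band-pass wavelet.

Later work mostly concerns periodic signals and a low-pass filter with cutoff $f_c$. Candès and Fernandez-Granda [5] proved $l_1$ recovery at scale $2/f_c$, and Fernandez-Granda [9] lowered this to $1.26/f_c$ for $f_c\ge 10^3$. Failures occur at scales close to $1/f_c$ [10]. Moitra [13] showed that $1/f_c$ is asymptotically the limit of stable recovery by any method. Translating one half of the pass band to the origin turns these results into the sufficient scales $2.52/(b-a)$ for $l_1$ minimization and $2/(b-a)$ for other methods. This reduction does not use the fact that the amplitudes are real.

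We write $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}dt$. A *wavelet with band $(a,b)$*, where $0\le a<b$, is a real function $\psi\in L^1(\mathbb R)$ such that
$$\{\xi:\hat\psi(\xi)\ne0\}=\{\xi: a<|\xi|<b\}.$$
When $a=0$, the only missing low frequency is the mean. Put
$$B=b-a,\qquad \sigma=a+b,\qquad \Delta_*=\frac{\lfloor 4b/B\rfloor}{2b}.$$

Section 2 proves that $\Delta_*$ is the exact limit of stable recovery for every such wavelet. Sections 3 and 4 prove that $l_1$ deconvolution attains it when $a/b$ is small enough. They rely on a version of the envelope bound of [7] that has no loss, proved in Section 5.

Two standard facts are used throughout. If $f$ is integrable and band-limited, then $\sum_n\sup_{[n,n+1]}|f^{(j)}|<\infty$ for every $j$. If in addition the spectrum of $f$ is a compact subset of $\{\hat\psi\neq0\}$, Wiener's lemma gives $f=\psi\star g$ with $g$ integrable and band-limited. The letters $c,C$ denote positive constants that never depend on the reflectivity.

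## 2. OPTIMAL MINIMUM SCALE

Let $\mathcal R(\Delta)$ be the set of finite or infinite reflectivities with bounded real amplitudes and minimum scale at least $\Delta$. Errors in amplitude and position are measured locally by
$$\|\mu\|_*=\sup\Big\{\Big|\int\varphi\,d\mu\Big| : \varphi \text{ is 1-Lipschitz and supported in an interval of length }1\Big\}.$$

Let $\operatorname{sc}(u,r)$ be the number of sign changes of a real function or discrete measure $u$ on $[0,r]$. We use an extension of the Sturm–Hurwitz theorem, due to Logan [12] for band-limited functions and to Eremenko and Novikov [8, Theorem 1] in general. If $u\neq0$ is real, bounded and continuous, and $\hat u$ vanishes on $(-B/2,B/2)$, then
$$\liminf_{r\to\infty}\ \operatorname{sc}(u,r)/r\ \ge\ B. \tag{1}$$

To apply (1), we demodulate with a random phase. For $\theta$ uniformly distributed in $[0,\pi)$, set
$$\mu^\theta=\cos(\pi\sigma t+\theta)\,\mu .$$
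If $\hat\mu$ vanishes on $a<|\xi|<b$, then the Fourier transform of $\mu^\theta$ vanishes on $(-B/2,B/2)$. The next two lemmas bound the number of sign changes of $\mu^\theta$. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$.

**Lemma 1.** *If $\Delta>\Delta_*$, there is $B'<B$ such that $2-\langle\sigma L\rangle\le B'L$ for all $L\ge\Delta$.*

*Proof.* Suppose that $2-\langle\sigma L\rangle\ge BL$. Then $|\sigma L-(m-2)|\le2-BL$ for some integer $m$, which means that $2bL\le m$ and $2aL\ge m-4$. Hence $(m-4)b\le ma$, so $m\le4b/B$ and $L\le\Delta_*$. The continuous function $(2-\langle\sigma L\rangle)/L$ is therefore smaller than $B$ on $[\Delta,\infty)$. It tends to zero at infinity, which proves the lemma. ∎

**Lemma 2.** *Suppose that a real measure $\mu$ has two atoms at distance $g$. The corresponding atoms of $\mu^\theta$ have opposite signs with probability at most $1-\langle\sigma g\rangle$. If $\mu=R-R'$ with $R,R'\in\mathcal R(\Delta)$ and $\Delta>\Delta_*$, then*
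$$\mathbb E\operatorname{sc}(\mu^\theta,r)\le1+B'r .$$

*Proof.* The numbers $\cos\theta$ and $\cos(\theta+\pi x)$ have opposite signs with probability $\operatorname{dist}(x,2\mathbb Z)$. This probability and its complement are both at most $1-\langle x\rangle$. This proves the first claim.

Among three consecutive atoms of $R-R'$, two come from the same reflectivity. Two consecutive gaps $g,g'$ thus have total length $L\ge\Delta$. Their expected number of sign changes is at most
$$2-\langle\sigma g\rangle-\langle\sigma g'\rangle\le2-\langle\sigma L\rangle\le B'L .$$
Group the gaps in $[0,r]$ into consecutive pairs. At most one gap is left over. ∎

**Theorem 1.** *Let $\psi$ be a wavelet with band $(a,b)$.*

*(i) If $\Delta>\Delta_*$, there is $C=C(\psi,\Delta)$ such that*
$$\|R-R'\|_*\le C\,\|\psi\star(R-R')\|_\infty\qquad\text{for all }R,R'\in\mathcal R(\Delta). \tag{2}$$

*(ii) There are two periodic reflectivities with amplitudes $\pm1$, disjoint supports and minimum scale $\Delta_*$ that produce the same trace. For $\Delta\le\Delta_*$, no constant makes (2) true, even for finite reflectivities.*

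*Proof.* (i) We use weak limits of translates, in the manner of Beurling [3]. Fix a smooth function $\chi$ supported in $[-0.4\Delta,0.4\Delta]$ with $\sum_l\chi(t-l\Delta/2)=1$. Put
$$\|\mu\|_\chi=\sup_x\Big(\Big|\int\chi(t-x)\,d\mu\Big|+\Big|\int(t-x)\chi(t-x)\,d\mu\Big|\Big).$$
The measure $\mu=R-R'$ has at most two atoms in $I_l=l\Delta/2+[-0.4\Delta,0.4\Delta]$. On each $I_l$, replace a test function $\varphi$ by an affine function with the same values at these atoms. This gives
$$\Big|\int\varphi\,d\mu\Big|\le C\|\mu\|_\chi\sum_l\Big(\sup_{I_l}|\varphi|+\operatorname{Lip}_{I_l}\varphi\Big). \tag{3}$$
It is thus enough to prove (2) with $\|\cdot\|_\chi$ on the left.

If this fails, there are differences $\mu_n$ with $\|\mu_n\|_\chi=1$ and $\|\psi\star\mu_n\|_\infty\to0$. Translate them so that $x=0$ contributes at least $1/2$ to the supremum. By (3), a subsequence converges to a real tempered distribution $\mu\neq0$. The convergence holds on every $C^1$ function for which the sum in (3) is finite.

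If $\hat\varphi$ is smooth with compact support in $a<|\xi|<b$, then $\varphi=g\star\psi$ with $g\in L^1$, so $\varphi\star\mu_n\to0$. Hence $\hat\mu$ vanishes on this band. Also, $\mu^\theta=0$ for at most one $\theta\in[0,\pi)$.

Let $K(t)=(1+|t|)e^{-|t|}/4$, so that $(1-\partial^2)^2K=\delta_0$. The functions $K\star\mu_n^\theta$ converge pointwise to the bounded continuous function $u^\theta=K\star\mu^\theta$. Each operator $\partial\mp1=e^{\pm t}\partial e^{\mp t}$ removes at most one sign change on an interval, by Rolle's theorem. Therefore
$$\operatorname{sc}(u^\theta,r)\le\liminf_n\operatorname{sc}(K\star\mu_n^\theta,r)\le4+\liminf_n\operatorname{sc}(\mu_n^\theta,r).$$
Lemma 2 and Fatou's lemma give $\mathbb E\operatorname{sc}(u^\theta,r)\le5+B'r$. But $u^\theta$ satisfies (1) for almost every $\theta$. A second use of Fatou's lemma gives $B\le B'$, a contradiction.

(ii) Let $m=\lfloor4b/B\rfloor\ge4$, $L=\Delta_*=m/(2b)$ and $R=\sum_j(-1)^{mj}\delta_{jL}$. The spectrum of $R$ is $(m/2+\mathbb Z)/L$. Three consecutive points of this spectrum are
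$$\frac{m-4}{2L}\le a,\qquad \nu=\frac{m-2}{2L},\qquad \frac m{2L}=b .$$
So $\psi\star R$ is a sinusoid of frequency $\nu$. Translate $R$ by the half period $L/(m-2)$ and reverse its sign. The resulting $R'$ has the same trace and a disjoint support.

Now multiply $R$ and $R'$ by $(1-|t|/n)_+$. Their distance in $\|\cdot\|_*$ stays bounded below. The difference of their traces at $x$ is at most $\sum_t|\psi(x-t)|\min(1,|x-t|/n)$, where $t$ runs over both supports. This tends to zero uniformly in $x$. ∎

Suppose that $\Delta>\Delta_*$, $R\in\mathcal R(\Delta)$ and $\|W\|_\infty\le\varepsilon$. Let $R'\in\mathcal R(\Delta)$ be any reflectivity whose trace is uniformly within $\varepsilon$ of $Y$. Apply (2) to piecewise linear test functions around $t_j$. Every Dirac of $R$ with $|\rho_j|>C\varepsilon$ then has exactly one partner $\rho'_j\delta_{t'_j}$ in $R'$ within distance $\Delta/4$, and
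$$|\rho_j-\rho_j'|+|\rho_j|\,|t_j-t_j'|\le C\varepsilon .$$

Finding such an $R'$ is not a convex problem. For periodic data without noise, however, linear algebra is enough. We use Prony's method with a real annihilating polynomial. This symmetry is known to save measurements, see for example [2].

**Corollary 1.** *Let $R$ be 1-periodic, with $N\ge1$ Diracs per period, Fourier coefficients $\hat R(n)$ and minimum scale larger than $\Delta_*$. Consider real functions $p(t)=\sum_lp_le^{2\pi ilt}$, where $l=-N/2,-N/2+1,\dots,N/2$. The solutions of*
$$\sum_lp_l\hat R(\xi-l)=0\qquad\text{for all }\xi\in(\mathbb Z+N/2)\cap(a+N/2,\ b-N/2)$$
*are exactly the multiples of $\prod_{j=1}^N\sin\pi(t-t_j)$. These equations use only frequencies in $(a,b)$.*

*Proof.* The product is a solution. Conversely, let $p$ be a solution with $pR\neq0$. By Lemma 1, the gaps $g_j$ in one period satisfy
$$0<\sum_j(1-\langle\sigma g_j\rangle)\le B'-N .$$
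Each term lies in $[1/2,1]$, so deleting atoms cannot increase this sum. Lemma 2 then gives $\mathbb E\operatorname{sc}((pR)^\theta,r)\le(B'-N)(r+1)$. But $(pR)^\theta$ has a spectral gap of width $B-N$ centered at zero. Smoothing with $K$ contradicts (1) as before. Hence $p$ vanishes at the $N$ points $t_j$, which determines it up to a factor. ∎

## 3. $l_1$ DECONVOLUTION WITHOUT NOISE

We now take $R$ finite and study the convex problem
$$\min_\mu\|\mu\|_1\quad\text{subject to}\quad\psi\star\mu=\psi\star R \tag{4}$$
over finite real measures. As in [5], recovery is certified by a function that interpolates the signs of $R$ with zero slope. The following lemma provides such a function with no low frequencies. Its proof occupies Section 5. For a finite set $T=\{t_j\}$, put $d_T(t)=\min(1,\operatorname{dist}(t,T)^2)$.

**Lemma 3.** *There are $a_0\in(0,1/5)$ and real integrable functions $\tilde k,\tilde h$, with spectra in $a_0\le|\xi|\le1$, such that the following holds for every finite set $T$ of minimum scale at least $\Delta\ge2$.*

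*(i) For any real data $(v_j,v_j')$ there is a unique function*
$$f(t)=\sum_j\big(\alpha_j\tilde k(t-t_j)+\beta_j\tilde h(t-t_j)\big)$$
*with $f(t_j)=v_j$ and $f'(t_j)=v_j'$. Its coefficients are bounded by $C\max_j(|v_j|+|v_j'|)$.*

*(ii) If $v_j=\pm1$ and $v_j'=0$, then $|f|\le1$. If also $\Delta>2$, then $|f|\le1-c_\Delta d_T$, where $c_\Delta>0$ depends only on $\Delta$.*

Note that $\Delta_*=2/b$ whenever $a<b/5$.

**Theorem 2.** *Let $\psi$ be a wavelet with band $(a,b)$.*

*(i) If $a<a_0b$, every finite reflectivity of minimum scale at least $2/b$ is the unique solution of (4).*

*(ii) If $a>0$ and $0<L<2/b$, some finite reflectivity of minimum scale $L$ is not a solution of (4).*

*Proof.* (i) Rescale so that $b=1$, and let $f$ interpolate the signs of $R$ as in Lemma 3. A feasible $\mu$ satisfies $\hat\mu=\hat R$ on the spectrum of $f$. Hence
$$\|\mu\|_1\ge\int f\,d\mu=\int f\,dR=\|R\|_1 .$$
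Equality forces $\mu$ to be carried by $\{|f|=1\}$. This set is finite because $f$ is analytic and tends to zero. Then $\hat\mu-\hat R$ is an exponential polynomial vanishing on an interval, so $\mu=R$.

(ii) Suppose that $R_n=\sum_{0<|j|\le n}\delta_{jL}-\delta_0$ solves its problem (4) for every $n$. The Hahn–Banach theorem gives a functional of norm one that vanishes on $\{\mu:\psi\star\mu=0\}$ and takes the value $\|R_n\|_1$ at $R_n$.

On $L^1$, this functional is represented by a function $f_n$ with $|f_n|\le1$ and spectrum in $a\le|\xi|\le b$. Its value at $\delta_t$ is $f_n(t)$. Indeed, $\delta_t$ has the same trace as $\zeta(\cdot-t)$, where $\zeta$ is an even Schwartz function with $\hat\zeta=1$ on $[-b,b]$. So $f_n$ interpolates the signs of $R_n$.

By Bernstein's inequality, a subsequence converges locally uniformly. The limit $f$ has the same bound and spectral restriction, with $f(0)=-1$ and $f(jL)=1$ for $j\ne0$.

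Choose a strictly positive Schwartz function $w_0$ with spectrum in $[-\eta,\eta]$, where $\eta<\min(a,\,2/L-b,\,1/L)$. Put $w(t)=t^2w_0(t)$. Poisson's formula gives
$$\sum_l(fw)(lL/2)=0,\qquad\sum_l(-1)^lw(lL/2)=0 .$$
Subtracting, we obtain $\sum_{l\text{ odd}}\big((1+f)w\big)(lL/2)=0$. Hence $f(lL/2)=-1$ for every odd $l$.

It follows that $f(t)-\cos(2\pi t/L)$ has a double zero at each nonzero point of $(L/2)\mathbb Z$. These zeros have density $4/L$, while the function is bounded and has bandwidth at most $\max(b,1/L)<2/L$. By Jensen's formula it vanishes identically. This contradicts $f(0)=-1$. ∎

## 4. $l_1$ DECONVOLUTION WITH NOISE

For noisy data, the sparse spike estimate is a minimizer
$$\tilde R\in\arg\min_\mu\ \tfrac12\|Y-\psi\star\mu\|_2^2+\gamma\|\mu\|_1 . \tag{5}$$
We pass from Lemma 3 to an error bound by the method of [1, 4]. The noise is assumed square integrable only so that (5) is finite. Its $L^2$ norm does not enter the result.

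**Theorem 3.** *Let $\psi$ be a wavelet with band $(a,b)$, where $0\le a<a_0b$, and let $\Delta>2/b$. There are constants $C_1,C_2$, depending only on $\psi$ and $\Delta$, with the following property. Suppose that $R\in\mathcal R(\Delta)$ has a support $T$ of $N$ points, that $W\in L^2$ satisfies $\|W\|_\infty\le\varepsilon$, and that $\gamma\ge C_1\varepsilon>0$. Then every minimizer of (5) satisfies*
$$\int d_T\,d|\tilde R|\le C_2\gamma N,\qquad\Big|\int\varphi\,d(\tilde R-R)\Big|\le C_2\gamma N$$
*for all $\varphi$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$.*

*Proof.* Choose $b'<b$ with $\Delta>2/b'$ and $a<a_0b'$, and rescale so that $b'=1$. Put
$$H=\tilde R-R,\qquad y=\|\psi\star H\|_2,\qquad D=\int d_T\,d|\tilde R|=\int d_T\,d|H| .$$

Let $\bar\psi(t)=\psi(-t)$. The spectra of $\tilde k$ and $\tilde h$ are compact subsets of the pass band. An interpolant $f$ of Lemma 3 with data bounded by one can thus be written $f=\bar\psi\star p$, with $\|p\|_1\le CN$ and $\|p\|_\infty\le C$. Hence $|\int f\,dH|\le C\sqrt N\,y$.

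If $f$ interpolates $\varphi$ and $\varphi'$ on $T$, then $|\varphi-f|\le Cd_T$. Therefore
$$\Big|\int\varphi\,dH\Big|\le C(D+\sqrt N\,y). \tag{6}$$
Taking instead the interpolant of the signs of $R$, we obtain
$$\|\tilde R\|_1-\|R\|_1\ge c_\Delta D-C\sqrt N\,y .$$

The function $\bar\psi\star W$ and its first two derivatives are bounded by $C\varepsilon$. Comparing $\tilde R$ with $R$ in (5) and using (6) gives
$$\tfrac12y^2+\gamma\big(c_\Delta D-C\sqrt N\,y\big)\le\int\bar\psi\star W\,dH\le C\varepsilon(D+\sqrt N\,y).$$
For $C_1$ large, this implies $y^2+c_\Delta\gamma D\le C\gamma\sqrt N\,y$. Thus $y\le C\gamma\sqrt N$ and $D\le C\gamma N$, and (6) completes the proof. ∎

With $\gamma=C_1\varepsilon$, the average error per Dirac is $O(\varepsilon)$. No estimator has this property for $\Delta\le2/b$. Indeed, the truncated reflectivities in the proof of Theorem 1(ii) differ by at least $cN$ on a fixed smooth periodic test function, while the uniform distance between their traces tends to zero.

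## 5. EXACT ENVELOPE BOUND

It remains to prove Lemma 3. Following [7], we bound the contribution of each neighboring Dirac by a decreasing envelope of the kernel. At the optimal scale this bound must have no loss. We therefore use a kernel that touches its envelope, with a negative sign, at every nonzero integer. It is first constructed with zero mean, and its low frequencies are removed afterwards.

Let $S(t)=(\sin\pi t/\pi t)^2$. We use $\sum_nS(t-n)=1$, and $\sin^2x\le3x/4$ for $x\ge0$. On $[0,1]$ the function $S$ decreases and satisfies
$$1-\pi^2t^2/3\le S(t)\le\min\big(1-t^2,\ e^{-\pi^2t^2/3}\big).$$
Put $\kappa=3/(4\pi^2)$, $e_{\pm1}=\kappa+3/8=0.45099\ldots$, and $e_n=\kappa/n^2$ for $|n|\ge2$. Then
$$\sum_{n\ge2}e_n<0.0491,\qquad 2\sum_{m\ge1}e_{2m}=\frac1{16}.$$

Define an even kernel and an odd kernel by
$$k(t)=S(t)-\sum_{n\ne0}e_nS(t-n)+\tfrac34\big[(t-1)S(t-1)-(t+1)S(t+1)\big],$$
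$$h(t)=\frac{\sin^2\pi t}{\pi^2t(1-t^2)} .$$
They satisfy $k(0)=h'(0)=1$, $k(n)=-e_n$ for $n\neq0$, $h=0$ on $\mathbb Z$, and $k'(n)=h'(n)=0$ for $|n|\ge2$. Their spectra lie in $[-1,1]$, and for $0\le\xi\le1$,
$$\hat k(\xi)=\tfrac34\Big[(1-\xi)\big(1-\cos2\pi\xi+2\xi(1-\xi)\big)-\frac{\sin2\pi\xi}\pi\Big],\qquad
\hat h(\xi)=\frac{1-\cos2\pi\xi}{2\pi i}.$$
Both transforms are $O(\xi^2)$ at zero, and $|h|\le\|\hat h\|_1=1/\pi$.

We control values and slopes together, and keep the coefficients in a fixed convex set:
$$[g]=\big(g^2+g'^2/60\big)^{1/2},\qquad Z=\{(\alpha,\beta):|\alpha|+\beta^2/8\le1,\ |\beta|\le1/2\}.$$

**Lemma 4.** *Let $g=\alpha k+\lambda\beta h$ with $(\alpha,\beta)\in Z$ and $0\le\lambda\le1$. For integers $n\ge2$ and $0\le u\le1$,*
$$[g](n+u)\le e_n-c\,(u^2+\beta^2)/n^3 .$$
*Moreover, $|g''(t)|\le2.7$ for $t\ge5/3$, and $|g''(t)|\le4.4/t^2$ for $t\ge2$.*

*Proof.* First consider $G=k+\beta h$ with $|\beta|\le1/2$. Write $s=\sin2\pi t$ and $w=\sin^2\pi t$. Partial fractions give
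$$\sum_{n\neq0}\frac{S(t-n)}{n^2}=\frac1{t^2}+\frac w{3t^2}+\frac s{\pi t^3}-\frac{3w}{\pi^2t^4}.$$
Set
$$r(t)=\frac3{\pi^2t^4}-\frac{t^2+1}{t^2(t^2-1)^2}-\frac{4\beta}{3t(t^2-1)},$$
$$E=t^2r,\qquad Q=t^2r',\qquad P=\pi(2+E)+\frac3{\pi t^2}.$$
Substitution and differentiation yield
$$\begin{aligned}
t^2G/\kappa&=-\cos2\pi t-\frac s{\pi t}+Ew,\\
t^2G'/\kappa&=Ps+Qw,\\
t^2G''/\kappa&=2\pi P\cos2\pi t+\Big(2\pi Q-\frac{4\pi}t-\frac{12}{\pi t^3}\Big)s+t^2r''w .
\end{aligned}\tag{7}$$

*Bounds on the coefficients.* The expansion of $r$ in powers of $1/t$ is dominated term by term by that of
$$\bar r=-r|_{\beta=1/2}=\tfrac23(t^{-3}+t^{-5}+\cdots)+(1-3/\pi^2)t^{-4}+3t^{-6}+5t^{-8}+\cdots .$$
Thus $|r^{(j)}|\le|\bar r^{(j)}|$, and $t^{3+j}|\bar r^{(j)}|$ decreases. Evaluating this rational function gives the following upper bounds.

| $t$ | $\bar r$ | $-\bar r'$ | $\bar r''$ |
|---|---|---|---|
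| $5/3$ | 0.616 | 2.213 | 11.1 |
| $2$ | 0.232 | 0.564 | 1.92 |

For $t\ge5/3$, the same expansion gives
$$E\le\frac2{3t}+\frac{25}{24t^3}-\frac{0.696}{t^2}-\frac3{t^4}\le\frac2{3t}-\frac3{5t^2}\le0.186 . \tag{8}$$
The middle step uses $2\sqrt{0.096\cdot3}>25/24$. Hence $0<P\le7.22$ for $t\ge5/3$. For $t\ge2$ we have
$$0<P\le7.11,\qquad|E|\le1.86/t,\qquad|Q|\le9.03/t^2 .$$

By (7), $t^2|G''|/\kappa$ is at most $(45.4^2+47.1^2)^{1/2}+30.9$ for $t\ge5/3$. It is at most $(44.7^2+21^2)^{1/2}+7.7$ for $t\ge2$. This gives the two stated bounds for $G''$.

*The envelope.* Let $t=n+u\ge2$. Since $\cos2\pi t=1-2w$ and $s^2=4w(1-w)$, (7) gives
$$\frac{t^4[G]^2}{\kappa^2}=1+\frac{\sin4\pi u}{\pi t}-X_1s^2+X_2sw+\Big((2+E)E+\frac{Q^2}{60}\Big)w^2,$$
where
$$X_1=1+\frac E2-\frac{P^2}{60}-\frac1{\pi^2t^2},\qquad X_2=\frac{PQ}{30}-\frac{2E}{\pi t}.$$
We have $X_1\ge1+E/2-(\pi(2+E)+0.24)^2/60-0.026$. This is concave in $E\in[-0.93,0.186]$, and its endpoint values give $X_1\ge0.225$. We also have $|X_2|\le3.33/t^2$.

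Now use $X_2sw\le0.22s^2+X_2^2w^2/0.88$. By (8), the total coefficient of $w^2$ is at most
$$\frac{1.46}t-\frac{1.3}{t^2}+\frac{14}{t^4}\le\frac{1.66}t+\frac{1.8}{t^2}.$$
On the other hand, $(t/n)^4=(1-u/t)^{-4}\ge1+4u/t+10u^2/t^2$, and $1.8w^2\le10u^2$ because $w\le3\pi u/4$.

The function $J(u)=4u-\sin(4\pi u)/\pi$ is increasing, and $J\ge2w^2$. Indeed, $J\ge2$ for $u\ge1/2$. On $[0,1/2]$, the difference $J-2w^2$ vanishes at both ends, and its derivative has the sign of $4\cos\pi u-\pi\sin\pi u$. Combining these estimates,
$$\Big(\frac tn\Big)^4-\frac{t^4[G]^2}{\kappa^2}\ge\frac{0.17J(u)}t+0.005s^2\ge\frac{cu^2}n .$$
Thus $[G]\le e_n-cu^2/n^3$.

By convexity and symmetry in the coefficients, this bound and the bounds on $G''$ also hold for $g$. The triangle inequality gives in addition
$$[g]\le|\alpha|e_n+|\beta|[h]\le e_n-e_n\beta^2/8+C|\beta|u/n^3 .$$
A convex combination of the two bounds on $[g]$, with a small fixed weight on the second, proves the lemma. ∎

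The margin in Lemma 4 is of order $n^{-3}$. Removing the low frequencies with a single cutoff creates an error of that same order. Averaging over many cutoffs makes the error small.

**Lemma 5.** *For every $\delta>0$ there are $a_0\in(0,1/5)$, a real even function $\tilde k$ and a real odd function $\tilde h$, with spectra in $a_0\le|\xi|\le1$, such that $\tilde k'=k'$ and $\tilde h=0$ on $\mathbb Z$, and*
$$\|\tilde k-k\|_{C^2[n,n+1]}+\|\tilde h-\lambda_nh\|_{C^2[n,n+1]}\le\frac\delta{(1+n)^3}\qquad(n\ge0).$$
*Here $\lambda_n\in[0,1]$ and $\lambda_0=\lambda_1=1$.*

*Proof.* Let $\omega$ be smooth and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $\eta<1/8$, let $\Phi_\eta$ be the 1-periodic function equal to $\omega(\xi/\eta)\hat k(\xi)/(1-|\xi|)$ on $[-1/2,1/2]$. Define
$$\hat k_\eta=\hat k-(1-|\xi|)_+\Phi_\eta,\qquad\hat h_\eta=\Big(1-\sum_{l\in\mathbb Z}\omega\big((\xi-l)/\eta\big)\Big)\hat h .$$
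Both are supported in $\eta\le|\xi|\le1$. The difference $k-k_\eta$ is an absolutely convergent combination of the $S(t-n)$, so its derivative vanishes on $\mathbb Z$. The periodization of $\hat h_\eta$ is zero, so $h_\eta$ vanishes on $\mathbb Z$.

The function $\hat k-\hat k_\eta$ is $C^2$, piecewise smooth, and supported within $2\eta$ of $\{0,\pm1\}$. Its derivatives of order $j\le4$ are $O(\eta^{2-j})$ on each piece. Its $L^1$ norm is thus $O(\eta^3)$, and its fourth derivative is a measure of mass $O(1/\eta)$. Similarly, $\|\hat h-\hat h_\eta\|_1=O(\eta^3)$ and $\|\hat h_\eta^{(4)}\|_1=O(1/\eta)$. These bounds persist after multiplication by $\xi$ or $\xi^2$. In $C^2[n,n+1]$ we therefore have
$$\|k-k_\eta\|+\|h-h_\eta\|\le C\eta^3,\qquad\|k-k_\eta\|+\|h_\eta\|\le\frac C{\eta(1+n)^4}.$$

Let $\tilde k,\tilde h$ be the averages of $k_\eta,h_\eta$ over $\eta=2^{-M-1},\dots,2^{-2M}$. Let $\lambda_n$ be the proportion of these $\eta$ with $\eta(1+n)\le1$. Use the first bound for these values and the second for the others. The two geometric sums give an error of at most $C/(M(1+n)^3)$. Take $M$ large and $a_0=2^{-2M}$. ∎

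From now on, $\delta$ is a sufficiently small absolute constant. Put
$$\tilde e_n=-\tilde k(n),\qquad\ell(v)=e_1-\tfrac34v,\qquad\tilde\ell(v)=\tilde e_1-\tfrac34v,$$
and define the even function
$$F(t)=\max_{(\alpha,\beta)\in Z}|\alpha\tilde k(t)+\beta\tilde h(t)| .$$

**Lemma 6.** *For $0\le u\le1/3$ and integers $n$, the following bounds hold.*

*(a) $[\alpha\tilde k+\beta\tilde h](t)\le\tilde e_n$ if $(\alpha,\beta)\in Z$ and $|t|\ge n\ge2$.*

*(b) $F(n-u)\le\tilde e_n+u^2/(n-\frac13)^3$ if $n\ge3$.*

*(c) $F(1+u)\le\tilde\ell(u)$ and $F(1-u)\le\tilde\ell(-u)-0.11u^2$.*

*(d) $F\le0.2<\tilde\ell(1/3)$ on $[4/3,\infty)$.*

*(e) $F\le0.67$ on $[1/3,2/3]$. Moreover,*
$$-0.5\le\tilde k(u)\le\tilde k(0)-(4-\delta)u^2,\qquad|\tilde h(u)|\le0.32,\qquad|\tilde h(u)-u\tilde h'(0)|\le(1.1+\delta)u^2 .$$

*Proof.* (a) Let $t=n+v$ with $0\le v\le1$. Put $g=\alpha k+\lambda_n\beta h$, $z=\tilde e_n/e_n=1+O(\delta/n)$ and $d=\alpha\tilde k+\beta\tilde h-zg$. At $n$, the function $\tilde k-zk$ has a double zero and $\tilde h-z\lambda_nh$ vanishes. Both have $C^2$ norm $O(\delta/n^3)$ on $[n,n+1]$. Hence
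$$|d|\le C\delta(v^2+|\beta|v)/n^3,\qquad|d'|\le C\delta(v+|\beta|)/n^3 .$$
Since $|g|\le C/n^2$ and $|g'|\le Cv/n^2$, Lemma 4 gives
$$[zg+d]^2\le z^2[g]^2+C\delta(v^2+\beta^2)/n^5\le\tilde e_n^2 .$$
The sequence $\tilde e_n$ decreases because $e_n-e_{n+1}\ge c/n^3$. This proves (a).

(b) Let $t=n-u$ and $q(t)=1/t^2+s/(\pi t^3)$. By (7) with $\beta=0$,
$$k/\kappa=-q+(2+E)w/t^2,\qquad 0<2+E\le2 .$$
On $[n-1/3,n]$ we have $s\le0$, so $-q'=4w/t^3+3s/(\pi t^4)\le4w/t^3$. Integrating gives $-k(t)\le e_n+u^3/t^3$. Since $w\le3/4$, we also have $k(t)\le0.62\kappa/t^2\le0.8e_n$. Lemma 5 now yields
$$|\tilde k(t)|\le\tilde e_n+\frac{u^3}{t^3}+\frac{C\delta u^2}{n^3},\qquad|\tilde h(t)|\le\frac{u^2}{t(t^2-1)}+\frac{C\delta u}{n^3}.$$
Multiply these by $1-\beta^2/8$ and $|\beta|$, and use $C\delta|\beta|u/n^3\le\tilde e_n\beta^2/8+C\delta u^2/n^3$. Then (b) follows from $\frac13+\frac{t^2}{2(t^2-1)}<0.92$.

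(c) For $t=1+v$, the definition of $k$ reads
$$-k(t)=S(v)\ell(v)+\frac w{\pi^2}U(t)+\sum_{|n|\ge2}e_nS(t-n), \tag{9}$$
where
$$U(t)=-\frac1{t^2}+\frac3{4(t+1)}+\frac{e_1}{(t+1)^2}.$$
The function $t^2U$ increases from $-1$. It equals $-0.2813\ldots$ at $4/3$ and $0.2004\ldots$ at $2$. For $|v|\le1/3$,
$$\sum_{|n|\ge2}\frac{e_nt^2}{(t-n)^2}\le\Big(4+\frac4{25}\Big)\cdot0.0491<0.28 .$$
Therefore $0<S(v)(\ell(v)-v^2/t^2)\le-k(t)\le S(v)\ell(v)$. By Lemma 5,
$$|\tilde k(t)|\le S(v)\tilde\ell(v)+C\delta v^2,\qquad|\tilde h(t)|\le(1+C\delta)\frac{S(v)|v|}{t(1+t)} .$$
With $m(v)=\tilde\ell(v)\,t(1+t)/(1+C\delta)$, this gives
$$F(t)\le S(v)\tilde\ell(v)\max_{0\le\beta\le1/2}\Big(1-\frac{\beta^2}8+\frac{\beta|v|}{m(v)}\Big)+C\delta v^2 .$$

The function $m$ is concave, so its endpoint values bound it from below. The quantity $\beta/(8|v|)+3|v|/\beta$ is always at least $\sqrt{3/2}$. For $|v|\ge1/6$ it is smallest at $\beta=1/2$. We obtain these lower bounds.

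| range of $\lvert v\rvert$ | $m(v)$ | $\beta/(8\lvert v\rvert)+3\lvert v\rvert/\beta$ |
|---|---|---|
| $(0,1/6]$ | 0.82 | 1.224 |
| $[1/6,1/4]$ | 0.74 | 1.375 |
| $[1/4,1/3]$ | 0.62 | 1.75 |

In each row the product exceeds one, so $\beta|v|/m(v)\le\beta^2/8+3v^2$. Since $(1+3v^2)S(v)\le e^{-0.289v^2}\le1-v^2/4$, we conclude that
$$F(1+v)\le\tilde\ell(v)(1-v^2/4)+C\delta v^2 .$$
This implies (c), because $\tilde\ell>0.2$ on the whole range and $\tilde\ell(v)>0.45$ for $v\le0$.

(d) Use (9) with $1/3\le v\le1$. The last sum lies in $[0,e_2(1-S(v))]$. For $v\le0.8$ we have $|\ell|\le0.201$ and $S\le0.684$. For $v\ge0.8$ we have $|\ell|\le0.3$ and $S\le0.06$. The first and last terms of (9) thus contribute at most $0.1435$ in absolute value. The middle term contributes at most $0.0161$, and
$$\tfrac12|h|\le\tfrac12\cdot\tfrac3{4\pi}\cdot\tfrac9{28}<0.0384 .$$
The total is $0.198<0.2$, while $\ell(1/3)>0.2009$. For $t\ge2$, use (a).

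(e) For $0\le t\le2/3$,
$$k(t)=S(t)\Big(1-\sum_{n\neq0}\frac{e_nt^2}{(t-n)^2}-\frac{3t^2}{2(1-t^2)}\Big)\le S(t)(1-2.4t^2).$$
Hence $k\le0.502$ on $[1/3,2/3]$, and $k\le e^{-5.6t^2}\le1-4t^2$ on $[0,1/3]$. Since $S\ge0.17$ on $[0,2/3]$, we also have
$$-k\le e_1(1-S)-S+2.7/\pi^2<0.48 .$$
Finally, $uS(u)\le h(u)\le u$ gives $|h(u)-u|\le1.1u^2$. The claims follow from $|h|\le1/\pi$ and Lemma 5. ∎

*Proof of Lemma 3.* Put $\tau=2\sum_{m\ge1}\tilde e_{2m}=1/16+O(\delta)$. The Fourier transform of $\tilde k$ vanishes on $\mathbb Z$, so $\sum_n\tilde k(n)=0$ by Poisson's formula. We can therefore define $A=16/15+O(\delta)$ by
$$\frac1A=\tilde k(0)-\tau=2\sum_{m\ge0}\tilde e_{2m+1}. \tag{10}$$
This identity is the reason why the envelope bound has no loss.

Let $H_j$ be the sum of the terms of $f$ with index other than $j$. The interpolation equations are
$$\alpha_j=\frac{v_j-H_j(t_j)}{\tilde k(0)},\qquad\beta_j=\frac{v_j'-H_j'(t_j)}{\tilde h'(0)} . \tag{11}$$
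The $m$-th neighbor of $t_j$ on either side is at distance at least $2m$. If all pairs of coefficients lie in $Z$, Lemma 6(a) gives $[H_j](t_j)\le\tau$. Since $\sqrt{60}/16<0.485$, the linear part of (11) maps $Z^T$ into $(0.98Z)^T$. So (11) is a contraction for the norm whose unit ball is $Z^T$. This proves (i).

Now take $v_j=\pm1$ and $v_j'=0$, and suppose that the pairs lie in $AZ$. Write $(H_j(t_j),H_j'(t_j))=A(p,q)$. Then $p^2+q^2/60\le\tau^2$, so $|p|\le\tau-q^2/(120\tau)$. The new coefficients given by (11) satisfy $|\beta_j|\le A/2$. By (10), they also satisfy
$$\frac{|\alpha_j|}A+\frac{\beta_j^2}{8A^2}\le1-\frac{q^2}{120\tau\tilde k(0)}+\frac{q^2}{8\tilde h'(0)^2}\le1,$$
because $120/16<8$. The fixed point thus lies in $(AZ)^T$, and
$$|f(t)|\le A\sum_jF(t-t_j).$$

Let $x=\operatorname{dist}(t,T)$. After a translation and a reflection, the nearest point of $T$ is $t_0=0$ and $t=x\ge0$. Let $y\ge\Delta-x$ be the distance from $t$ to the next point on the right, with $y=\infty$ if there is none. The remaining points are at distances at least $x+2m$ on the left and $y+2m$ on the right, for $m\ge1$. We distinguish four cases. In the first two, put $v=\min(y-1,1/3)$, so that $F(y)\le\tilde\ell(v)$ by Lemma 6(c) and (d).

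*Case $x\ge1$.* Lemma 6 and (10) give $\sum_jF(t-t_j)\le1/A-\frac34v$. Since $y\ge x$ and $x+y\ge\Delta$, we have $v\ge\min(\Delta/2-1,1/3)$.

*Case $2/3\le x\le1$.* Put $u=1-x$. Since $\sum_{m\ge1}(2m+\frac23)^{-3}<0.08$, Lemma 6(a)–(d) and (10) give
$$\sum_jF(t-t_j)\le\frac1A-0.03u^2-\frac34(v-u),\qquad v-u\ge\min\Big(\Delta-2,\frac13-u\Big).$$
In both cases $|f(t)|\le1$, with a uniform positive margin when $\Delta>2$.

*Case $1/3\le x\le2/3$.* The points other than $t_0$ contribute at most $0.2+\sum_{n\ge2}\tilde e_n\le0.25$ to the sum. Hence $|f(t)|\le0.92A<0.99$.

*Case $x\le1/3$.* We may assume that $f(0)=1$. By (11), $14/15-O(\delta)\le\alpha_0\le A$. Lemma 6(e) and the same bound $0.25$ for the other points give
$$f(x)\ge-A(0.5+0.16+0.25)>-0.99 .$$
For the upper bound, Lemmas 4 and 5 show that on $[0,1/3]$,
$$|H_0''|\le A\Big(2.7+\sum_{m\ge1}\frac{4.4}{(2m)^2}+\sum_{m\ge2}\frac{4.4}{(2m-1/3)^2}\Big)+O(\delta)\le5.8 .$$
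Since $f(0)=1$ and $f'(0)=0$,
$$\begin{aligned}
1-f(x)&=\alpha_0\big(\tilde k(0)-\tilde k(x)\big)+\beta_0\big(x\tilde h'(0)-\tilde h(x)\big)-\big(H_0(x)-H_0(0)-xH_0'(0)\big)\\
&\ge\Big(\frac{14}{15}\cdot4-\frac8{15}\cdot1.1-2.9-O(\delta)\Big)x^2\ge\frac{x^2}5 .
\end{aligned}$$
The four cases prove (ii). ∎

The optimal scale always satisfies $1.6/B<\Delta_*\le2/B$. For a band of 10–60 Hz it is 33.3 ms, whereas $2/B$ is 40 ms. It keeps this value for every lower cutoff below 12 Hz, including zero, and jumps to 41.7 ms at 12 Hz. Similar steps appear in uniform band-pass sampling [15]. Theorem 1 shows that irregular spacings never require a larger scale than uniform ones.

Two points are left open. The constant in Theorem 1 comes from a compactness argument and is not explicit. The constant $a_0$ is small and has not been computed, so Theorems 2 and 3 do not decide whether $l_1$ minimization attains $\Delta_*$ for a band such as 10–60 Hz.
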